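# The Value of the Last Neuron: Sharp Width Laws for Directional Linear Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

The directional linear separability measure (D-LSM) counts the competing samples that cannot be excluded without losing a target sample. We ask how abruptly its best value after one affine–activation layer can change with the width. For ReLU in fixed dimension $d\ge2$, reducing the width from $h$ to $h-k$ costs at most an $O((k/h)^{1/d})$ fraction of the exclusions, with no assumption on weights, margins, or sample positions. This order is sharp for every $k$, so the last neuron can be worth a fraction $h^{-1/d}$, far above its share $1/h$. Among tame gated activations, the worth of the last neuron tends to zero exactly for the piecewise polynomial ones. For all others, at every width, one neuron can raise D-LSM from nearly $0$ to $1$. We also characterize the ReLU width–recovery curves up to constant factors, and show that GELU and SiLU approximate every nondecreasing curve.

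## 1 Introduction

A hidden layer helps a classifier by moving competing samples out of a halfspace that holds the target class. For finite collections $A,B\subset\mathbb R^d$, Wei, Qi, Yang, and Shen (2026) measure this effect by
$$
s(A,B)=1-\frac1{|A|}\min_{H\supseteq A}|B\cap H|,
$$
the minimum being over closed halfspaces. Their affine-tube theorem gives a width sufficient to recover a prescribed part of $B$. They leave the tradeoff between width and recovery open.

A sufficient width says nothing about what happens just below it. This suggests a question: **if a layer of width $h$ separates the data, how much of that separation survives at width $h-1$?** The narrower layer may be redesigned freely, but it must still preserve every target sample.

The answer distinguishes ReLU from GELU and SiLU, which the certificates of Wei et al. treat together. Similar ReLU neurons can be merged, and a few extra coordinates protect the target wherever the merge is inexact. For GELU and SiLU, each added neuron gives the decision boundary a new degree of freedom that is visible along an entire arc.

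The contributions are:

- **A sharp law for ReLU.** The largest fraction of exclusions that can depend on the last $k$ of $h$ neurons is $\Theta_d((k/h)^{1/d})$. The upper bound extends to a layer shared by any number of classes.
- **A dichotomy for gates.** For tame activations, the worst-case worth of the last neuron either tends to zero or equals one at every width. The first alternative holds exactly for piecewise polynomials.
- **The attainable curves.** From width $d+1$ on, ReLU recovery grows no faster than $h^d$, and up to constants this is its only restriction besides monotonicity. For GELU and SiLU, monotonicity is the only restriction.

## 2 Related Work

**Width and separation.** An et al. (2015) and Dirksen et al. (2022) give widths sufficient for complete separation, and Wei et al. (2026) do so for partial recovery. Our results compare the *optimal* recoveries at two widths on arbitrary data. We know of no earlier bound of this kind. The obstruction at width $d$ in Theorem 3.6(c) is a finite-sample form of the unbounded-level-set phenomenon of Hanin and Sellke (2017).

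**Removing neurons.** The closest results are those of Matoušek (1996) on zonotopes and Siegel (2023) on shallow networks. They remove a constant fraction of $h$ ReLU neurons with uniform error $O(h^{-1/2-3/(2d)})$ times a weight norm. We borrow their idea of grouping neurons that few inputs distinguish. A uniform error bound controls D-LSM only under a margin assumption. Theorem 3.3 needs neither a margin nor a norm, and has a matching lower bound.

**Prescribed errors and dimension counting.** Almira et al. (2018) show that network approximation errors can decay arbitrarily slowly, in the tradition of Bernstein's lethargy theorem. Their conclusion is a lower bound on the errors, while we prescribe a curve from both sides. Defeating a family with few parameters by closely spaced, oppositely labeled points is an idea of Sontag (1997). The growth of rank in Lemma E.1 follows the classical tangent-space argument for secant varieties. The main new step is Lemma D.1, which keeps a dimension count valid after an optimal number of samples is discarded.

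## 3 Width and Recovery: Jumps and Growth

We first express the best D-LSM at a given width as a count, then study the increments and overall shape of that count.

### 3.1 The Recovery Profile

Let $d\ge2$. Collections are finite and nonempty, and are counted with multiplicity. A *gated activation* is a continuous function $\rho(t)=t\sigma(t)$, where $\sigma$ is nondecreasing with limits $0$ at $-\infty$ and $1$ at $+\infty$. ReLU is written $t_+$.

**Definition 3.1 (Recovery profile).** A *score of width $h$* is a function
$$
F=c_0+\sum_{i=1}^hc_i\,\rho(g_i),\qquad g_i\text{ affine}.
$$
It is *feasible* if $F\le0$ on $A$, and it *excludes* $b\in B$ if $F(b)>0$. Let $r(h)$ be the largest number of samples excluded by a feasible score of width $h$. For $1\le k\le h$, put
$$
J_{\rho,d}(h,k)=\sup\frac{r(h)-r(h-k)}{r(h)},
$$
where the supremum is over all $A,B\subset\mathbb R^d$ with $r(h)>0$.

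**Lemma 3.2 (Basic properties).**

(a) For $h\ge d$, the maximum of $s(\rho(T(A)),\rho(T(B)))$ over injective affine maps $T:\mathbb R^d\to\mathbb R^h$ is
$$
s^\star(h)=1-\frac{|B|-r(h)}{|A|}.
$$

(b) Injective affine embeddings of the data preserve $r$.

(c) Allowing some neurons to be ReLUs does not increase $r$.

The proof is in Appendix B. When $|A|=|B|$, the best D-LSM is simply $r(h)/|B|$.

### 3.2 The Sharp Law for ReLU

**Theorem 3.3 (Value of the last neurons).** There are $c_d,C_d>0$ such that, for all $h\ge8^d$ and $1\le k\le h$,
$$
c_d\left(\frac kh\right)^{1/d}\le J_{\mathrm{ReLU},d}(h,k)\le C_d\left(\frac kh\right)^{1/d}.
$$
The upper bound holds for every $h$. The lower bound is witnessed by pairs with $|A|=|B|=r(h)$.

The upper bound uses a *guard* built from affine functions $v=(v_1,\dots,v_m)$:
$$
Q_v(x)=\sum_j(v_j(x))_+-\Big(\sum_jv_j(x)\Big)_+.\tag{1}
$$
Like the paired coordinates of Wei et al., its terms cancel before activation. After activation, $Q_v\ge0$, with strict inequality exactly when the values $v_j(x)$ include both a positive and a negative number. Where the guard vanishes, all neurons in $\operatorname{conv}(v)$ can be expressed through the $(v_j)_+$. Elsewhere, subtracting a large multiple of the guard protects the target. The two bounds are proved in Appendices C and D.

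**Corollary 3.4 (Multiclass reduction).** Suppose feasible one-vs-rest scores for any number of classes share a ReLU layer of width $h$. Then there are feasible scores sharing a layer of width $h-k$ that retain all but a $C_d(k/h)^{1/d}$ fraction of the total exclusions.

### 3.3 A Dichotomy for Gated Activations

Call $\rho$ *tame* if it is analytic outside a finite set and definable in an o-minimal expansion of the real field. ReLU and Hardswish are tame. So are GELU and SiLU, because the expansion by all Pfaffian functions on $\mathbb R^n$ is o-minimal (Wilkie, 1999).

**Theorem 3.5 (Gate dichotomy).** Let $\rho$ be a tame gated activation.

(a) If $\rho$ is piecewise polynomial, then $J_{\rho,d}(h,k)\le C_{\rho,d}(k/h)^{1/(d+1)}$.

(b) Otherwise, $J_{\rho,d}(h,1)=1$ for every $h\ge1$. More precisely, for every $N$ there is a pair with
$$
|A|=|B|=r(h)=N,\qquad r(h-1)\le C_{\rho,h}.
$$

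Part (a) is proved in Appendix C and part (b) in Appendix E.

### 3.4 Attainable Profiles

**Theorem 3.6 (ReLU profiles).** For ReLU, the following hold with constants depending only on $d$.

(a) If $d+1\le h'\le h$, then $r(h)\le C(h/h')^d\,r(h')$.

(b) Let $\phi>0$ be nondecreasing on $\{d+1,\dots,H\}$, with $\phi(h)/h^d$ nonincreasing. Then some pair and some $L>0$ satisfy $cL\phi(h)\le r(h)\le CL\phi(h)$ on that range.

(c) $J_{\mathrm{ReLU},d}(h,1)=1$ if and only if $h\le d+1$.

By (a), each nonzero profile is within a constant factor of
$$\phi(h)=\min_{d+1\le h'\le h}(h/h')^dr(h'),$$
which satisfies the hypotheses of (b). The two parts therefore characterize ReLU profiles up to scale and constant factors.

**Theorem 3.7 (GELU and SiLU profiles).** Let $\rho$ be a tame gated activation that is analytic on $\mathbb R$. For any integers $0\le N_1\le\dots\le N_H$ with $N_H\ge1$, there is a pair with $|A|=|B|=N_H$ and
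$$
N_h\le r(h)\le N_h+C_{\rho,H}\qquad(1\le h\le H).
$$

The error is independent of the $N_h$. Hence $s^\star$ can approximate any finite nondecreasing sequence in $[0,1]$ arbitrarily well. Theorem 3.7 is proved in Appendix E and Theorem 3.6 in Appendix F.

**Consequences for width selection.** For ReLU, optimal recovery at one width above $d$ bounds optimal recovery at every larger width. For GELU and SiLU, negligible recovery at all widths up to $h$ is compatible with complete separation at width $h+1$.

## 4 Conclusion

Under exact target preservation, ReLU recovery varies with relative width according to a sharp Hölder law of exponent $1/d$, and grows with exponent at most $d$. Among tame gates, the worst-case jump vanishes at large width precisely for piecewise polynomials. The width–recovery curves of GELU and SiLU can take essentially any monotone shape.

## A Limitations and Future Directions

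**Dimension and margins.** Theorem 3.3 is a fixed-dimension statement. Its upper bound is uninformative at the dimensions of Transformer representations. The examples in Appendices D and E use generic points with unquantified gaps, so they describe worst cases rather than trained networks.

**Other activations and depths.** We do not know whether the exponent $1/(d+1)$ in Theorem 3.5(a) is attained by any gate. The corresponding laws for several stages are also open.

## B Technical Conventions and Tools

### B.1 Proof of Lemma 3.2

Subtracting a small constant from a feasible score makes it negative on $A$ and keeps its exclusions. These finitely many strict inequalities survive small perturbations.

For (a), feasible scores correspond to target-preserving halfspaces after the layer. When $h\ge d$, a small perturbation makes $(g_1,\dots,g_h)$ injective. For (b), pulling back affine functions along an injective affine map is surjective. For (c), use $\rho(\gamma t)/\gamma\to t_+$ as $\gamma\to\infty$. ∎

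### B.2 Cited Results

**Cutting lemma** (Chazelle and Friedman, 1990; with weights, Matoušek, 1991). For each $D$ there is $K_D$ with the following property. Given a multiset of $n$ hyperplanes in $\mathbb R^D$ and $\tau\ge1$, one can cover $\mathbb R^D$ by at most $K_D\tau^D$ full-dimensional cells. Each cell is an intersection of at most $D+1$ closed halfspaces, and its interior meets at most $n/\tau$ of the hyperplanes.

**Definable sets** (van den Dries, 1998). We use these standard facts, which include the semialgebraic case.

- Closure preserves dimension, and projection does not increase it. A set with finite fibers over $\mathbb R^p$ has dimension at most $p$.
- A definable map is $C^1$ on each cell of a finite $C^1$ cell decomposition. If its rank on each cell is at most $p$, its image has dimension at most $p$.
- In a definable family, discrete sets have uniformly bounded size. Functions of one variable are continuous on the pieces of a partition of their domains into boundedly many points and open intervals.

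### B.3 Avoiding Small Families

For $z\in\mathbb R^N$, let $z_S$ denote the coordinates indexed by $S$.

**Lemma B.1.** Let $z$ be a $C^1$ map into $\mathbb R^N$, defined near $\theta^0$. For each $S$ in some family of index sets, let $X_S\subset\mathbb R^S$ be definable with $\dim X_S<\operatorname{rank}dz_S(\theta^0)$. Then there is $\theta$ arbitrarily near $\theta^0$ with $z_S(\theta)\notin\overline{X_S}$ for all these $S$.

*Proof.* Near $\theta^0$, some $\dim X_S+1$ coordinates of $z_S$ form an open map. The corresponding projection of $\overline{X_S}$ has empty interior. So $z_S^{-1}(\overline{X_S})$ is closed and nowhere dense there, and there are only finitely many $S$. ∎

## C Proofs of the Upper Bounds

### C.1 ReLU and the Multiclass Extension

Let $F$ attain $r(h)$, and identify affine functions with their coefficient vectors in $\mathbb R^{d+1}$. By homogeneity, we may assume that every $g_i$ lies on the boundary of $[-1,1]^{d+1}$. One facet contains at least $h/(2d+2)$ of them. Let $\Pi\cong\mathbb R^d$ be its affine hull. Since $\Pi$ spans $\mathbb R^{d+1}$, each excluded sample $b$ defines a set $\{g\in\Pi:g(b)=0\}$ that is a hyperplane or is empty.

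Set
$$
V=\binom{3d+1}{d},\qquad \tau^d=\frac{h}{(2d+2)K_d(k+V+1)}.
$$
Then $1/\tau\le C_d(k/h)^{1/d}$, so we may assume $\tau\ge1$. Apply the cutting lemma to these hyperplanes. Some cell contains a family $(g_i)_{i\in I}$ of at least $k+V+1$ neurons from the facet.

Intersect that cell with the facet dilated by two about its center. This gives a full-dimensional polytope $P\subset\Pi$ with vertices $v_1,\dots,v_m$, where $m\le V$. Write $g_i=\sum_j\omega_{ij}v_j$ with $\omega_{ij}\ge0$ for $i\in I$, and define
$$
F'=c_0+\sum_{i\notin I}c_i(g_i)_++\sum_j\Big(\sum_{i\in I}c_i\omega_{ij}\Big)(v_j)_+-\Lambda Q_v.
$$
Its width is at most $h-|I|+m+1\le h-k$.

If $Q_v(x)=0$, the values $v_j(x)$ have a common weak sign, so $F'(x)=F(x)$. For large $\Lambda$, we have $F'<0$ at every sample with $Q_v>0$. Thus $F'$ is feasible. An exclusion $b$ is lost only if $Q_v(b)>0$, in which case its hyperplane meets the interior of $P$. There are at most $r(h)/\tau$ such samples.

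For Corollary 3.4, apply the cutting lemma to the combined multiset of exclusions. The same $I$ and $v$ then serve all scores. ∎

### C.2 Piecewise Polynomial Activations

Let $\rho$ have breakpoints $\beta_1,\dots,\beta_q$ and pieces of degree at most $e$. Cut $\mathbb R^{d+1}$ with respect to the $q\,r(h)$ hyperplanes $\{g:g(b)=\beta_l\}$. Some cell contains a family $I$ of at least $h/(K_{d+1}\tau^{d+1})$ neurons. Intersect it with a large cube to obtain a full-dimensional polytope $P$ that contains them and has $O_d(1)$ vertices $v_j$. Put
$$Q=\sum_lQ_{(v_j-\beta_l)_j}.$$

If $Q(x)=0$, the interval $\{g(x):g\in P\}$ has no breakpoint in its interior. Hence $g\mapsto\rho(g(x))$ is a polynomial of degree at most $e$ on $P$. On the space of such polynomials, the evaluations at $(g_i)_{i\in I}$ are spanned by at most $\binom{e+d+1}{e}$ of them. That many neurons therefore reproduce $\sum_{i\in I}c_i\rho(g_i)$ on $\{Q=0\}$.

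Make this replacement and subtract $\Lambda Q$. The result is feasible, has width at most $h-|I|+C'$ with $C'=C'(\rho,d)$, and loses at most $q\,r(h)/\tau$ exclusions. Take $\tau^{d+1}=h/(K_{d+1}(k+C'))$, the case $\tau<1$ being trivial. Lemma 3.2(c) removes the ReLUs and proves Theorem 3.5(a). ∎

## D Proof of the ReLU Lower Bound

We build a decision boundary that determines almost all parameters of its network, even after a fraction of order $(k/h)^{1/d}$ of it is erased. Constants depend only on $d$.

### D.1 Sheets and Hyperplanes

By monotonicity in $k$, assume $k\le8^{-d}h$. Set
$$
M=\lceil h^{1/d}\rceil,\qquad \varepsilon=k^{1/d}/M,\qquad n=\lceil k^{1/d}M\rceil.
$$
Then $\frac12(k/h)^{1/d}\le\varepsilon\le1$, $\;8\le M\le n\le h/2$, and $n\varepsilon\le2k$.

The set of $t\in[0,1]$ satisfying
$$
\operatorname{dist}(mt,\mathbb Z)\ge\frac1{4M}\qquad(1\le m\le M)\tag{2}
$$
has measure at least $1/2$. Choose from it, greedily, heights $t_1<\dots<t_n$ with gaps at least $1/(4n)$. For a uniformly random $j$,
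$$
\Pr(t_j\text{ lies in a given interval of length }\ell)\le1/n+4\ell.\tag{3}
$$

Write $x=(u,w,t)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$ and $y=(u,w)$. The *sheets* are
$$\Sigma_j=[-1,d+1]\times[0,1]^{d-2}\times\{t_j\}.$$
Let $\mu_j$ be the uniform probability measure on $\Sigma_j$, and let $\mu$ be the average of the $\mu_j$.

Choose any set $\mathcal I$ of $h-n$ vectors $i=(i_0,i',i_t)\in\{0,\dots,M-1\}^d$, and put
$$
\xi_i=\frac{i_0+i'\cdot w+i_tt}{M},\qquad g_i=u-\xi_i.
$$
On the sheets, $0\le\xi_i<d$. Also $|\mathcal I|\ge M^d/2^{d+1}$.

Let $\mathcal W$ be the space of tuples $G=((p_i)_{i\in\mathcal I},(\alpha_j,\lambda_j)_{j\le n})$, where $p_i$ is affine in $x$, $\alpha_j$ is affine in $y$, and $\lambda_j\in\mathbb R$. It consists of $h$ blocks of dimension $d+1$. Each tuple defines a function
$$
G(x)=\alpha_j(y)+\sum_{i\in\mathcal I}(p_i+\lambda_jg_i)(x)\,\mathbf 1[g_i(x)>0],\qquad x\in\Sigma_j.\tag{4}
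$$

### D.2 Rank Under Erasure

**Lemma D.1.** There is $c>0$ such that, whenever $\mu(\Omega)\ge1-c\varepsilon$, the subspace $\mathcal W_\Omega$ of tuples vanishing on $\Omega$ has dimension at most $(d+1)(k-1)+1$.

*Proof.* Call $i$ *active* on $\Sigma_j$ if $p_i+\lambda_jg_i$ is not identically zero there. Fix $(w,j)$ and let $u$ vary. For almost every $w$, the affine expression for $G$ changes at $\xi_i$ whenever $i$ is active and no other active index has the same position.

For $0<\delta\le1$, call an active $i$ *$\delta$-isolated* if $|\xi_i-\xi_l|\ge\delta$ for all other active $l$. Then $G\ne0$ almost everywhere on one of the two intervals of length $\delta/2$ adjacent to $\xi_i$. These intervals are disjoint for different isolated indices, so
$$
\mu_j(G\ne0)\ge\frac{\delta}{2(d+2)}\;\mathbb E_w\,\#\{\delta\text{-isolated indices}\}.\tag{5}
$$
For $\Delta=i-l\ne0$, we have
$$
M(\xi_i-\xi_l)=\Delta_0+\Delta'\cdot w+\Delta_tt_j.\tag{6}
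$$
If $\Delta'=0$, this has absolute value at least $1/(4M)$, by (2).

**Step 1: sheets with many active indices.** If $\Delta'\ne0$, then $\Delta'\cdot w+\Delta_tt_j$ is uniform modulo one. There are at most $(2M)^{d-1}$ vectors $(\Delta',\Delta_t)$. By a union bound, on each sheet all the $\xi_i$ are $\frac12(2M)^{-d}$-separated for at least half of the $w$.

By (5), there is a constant $c_1\in(0,1/(d+2)]$ such that $\mu_j(G\ne0)\ge c_1$ whenever at least half of $\mathcal I$ is active on $\Sigma_j$. The same bound holds if $\alpha_j\ne0$, because $G=\alpha_j$ for $u<0$.

Call a sheet *full* if $\mu_j(\Omega)>1-c_1$, and take $c\le c_1/8$. At most $n\varepsilon/8$ sheets are not full. This number is at most $n/8$ and is less than $k/2$.

Let $G\in\mathcal W_\Omega$. On each full sheet, $\alpha_j=0$ and fewer than half of the indices are active. Any two full sheets $j,j'$ thus share an inactive index $i$. Both $p_i+\lambda_jg_i$ and $p_i+\lambda_{j'}g_i$ have zero $u$-coefficient, so $\lambda_j=\lambda_{j'}$. Consequently,
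$$\mathcal W_0=\{G\in\mathcal W_\Omega:(\alpha_j,\lambda_j)=0\text{ on all full sheets}\}$$
has codimension at most one in $\mathcal W_\Omega$.

**Step 2: few of the $p_i$ are nonzero.** Let $G\in\mathcal W_0$, $I=\{i:p_i\ne0\}$, and $K=|I|$. Suppose $K\ge k/2$. On full sheets only indices in $I$ are active. Each of them is inactive on at most one full sheet, since a nonzero affine function cannot vanish on two sheets.

For a small constant $c_2\le1/2$, set
$$\delta=c_2\varepsilon/K,\qquad \beta=M\delta=c_2k^{1/d}/K\le1.$$
Fix $i\in I$ and choose $(w,j)$ uniformly. For $l\in I\setminus\{i\}$, let $E_l$ be the event that (6) has absolute value below $\beta$, and put $R_l=\|(\Delta',\Delta_t)\|_\infty$. This event is impossible unless $R_l\ge1$ and $|\Delta_0|\le dR_l$, so consider only such $l$.

- Suppose $R'=\|\Delta'\|_\infty\ge1$. Given $j$, the probability of $E_l$ is at most $2\beta/R'$. If $R'<R_l$, then $R_l=|\Delta_t|$, and $E_l$ also requires $|\Delta_0+\Delta_tt_j|\le dR'$. By (3) and $n\ge R_l$, this has probability at most $(8d+1)R'/R_l$. In either case, $\Pr(E_l)\le C\beta/R_l$.
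- Suppose $\Delta'=0$. By (3), $\Pr(E_l)\le1/n+8\beta/R_l$. Moreover, $E_l$ is impossible unless $\beta>1/(4M)$, which forces $K<4c_2n$. So the terms $1/n$ contribute at most $4c_2$ in total.

At most $CR^d$ of the indices considered have $R_l\le R$. Hence $\sum_l1/R_l\le CK^{1-1/d}$, and
$$
\sum_l\Pr(E_l)\le4c_2+C\beta K^{1-1/d}=4c_2+Cc_2(k/K)^{1/d}\le\tfrac14
$$
for small $c_2$. With probability at least $1-\frac14-\frac18-\frac1n\ge\frac12$, the sheet is full and $i$ is active and $\delta$-isolated. Summing over $i\in I$ in (5) gives
$$
\mu(G\ne0)\ge\frac{K\delta}{4(d+2)}=\frac{c_2\varepsilon}{4(d+2)}.
$$
This is a contradiction once $c<c_2/(4(d+2))$. Thus $K<k/2$.

**Step 3: dimension.** Every element of $\mathcal W_0$ has at most $k-1$ nonzero blocks. A real vector space is not a finite union of proper subspaces, so one set of $k-1$ blocks supports all of $\mathcal W_0$. Therefore $\dim\mathcal W_0\le(d+1)(k-1)$. ∎

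### D.3 From Rank to Samples

**Sampling.** The hyperplanes $g_i=0$ divide the sheets into finitely many relatively open cells, on each of which every $G$ is affine. In each cell $P$, place $\lceil N_0\mu(P)\rceil$ points so that any $d$ of them are affinely independent. Denote all these points by $(y_\nu,t_{j(\nu)})$, $1\le\nu\le N$.

Call $S\subset\{1,\dots,N\}$ *large* if $|S|\ge(1-c\varepsilon/2)N$. For $N_0$ sufficiently large, the cells containing at least $d$ points of any given large $S$ have total measure at least $1-c\varepsilon$. A function $G$ vanishing on $S$ vanishes on those cells. By Lemma D.1,
$$
\operatorname{rank}(\mathcal W\to\mathbb R^S)\ge(d+1)(h-k)+d\qquad\text{for every large }S.\tag{7}
$$

**A network of width $h$.** Choose $s_1<t_1<s_2<\dots<s_n<t_n$. Choose $e_1,\dots,e_n$ successively so that $1+\sum_je_j(t-s_j)_+$ vanishes at every $t_j$. Its slopes $m_j$ at these zeros are nonzero and alternate in sign, so every $e_j$ is nonzero. Consider
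$$
F_\theta=1+\sum_{j=1}^ne_j(\gamma_j)_++\eta\sum_{i\in\mathcal I}(g_i)_+.
$$
The parameter $\theta$ lists the $h$ affine functions $\gamma_j,g_i$. Its base value $\theta^0$ has $\gamma_j=t-s_j$ and the $g_i$ of Section D.1.

No neuron changes sign near a sample point. For small $\eta>0$ and $\theta$ near $\theta^0$, the function $F_\theta(y_\nu,\cdot)$ therefore has a simple zero $z_\nu(\theta)$ near $t_{j(\nu)}$, depending smoothly on $\theta$. Write $j=j(\nu)$. At $\theta^0$, the derivative of $z_\nu$ in a direction $(\dot\gamma,\dot g)$ is a fixed nonzero multiple of
$$
\sum_{l\le j}e_l\dot\gamma_l+\eta\sum_i\dot g_i\,\mathbf 1[g_i>0],\qquad\text{evaluated at }(y_\nu,z_\nu).\tag{8}
$$
Make the invertible linear change of variables
$$
p_i=\eta\dot g_i,\qquad \sum_{l\le j}e_l\dot\gamma_l=\alpha_j(y)-\lambda_jm_j(t-t_j)/\eta.
$$
At the zero, $m_j(z_\nu-t_j)=-\eta\sum_i(g_i)_+$. So (8) becomes the expression (4), evaluated at $(y_\nu,z_\nu)$. As $\eta\to0$, we have $z_\nu\to t_j$. By (7) and lower semicontinuity of rank, we can fix $\eta>0$ with
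$$\operatorname{rank}dz_S(\theta^0)\ge(d+1)(h-k)+d\qquad\text{for every large }S.$$

**Ruling out width $h-k$.** Let $X_S$ consist of the $\zeta\in\mathbb R^S$ for which some score $F'$ of width $h-k$ satisfies
$$\zeta_\nu\in\partial\{t:F'(y_\nu,t)>0\}\qquad\text{for all }\nu\in S.$$
After normalizing the output weights to $\pm1$, these scores form finitely many families with $(d+1)(h-k)+1$ parameters. Each score gives finitely many $\zeta$. So $X_S$ is semialgebraic, of dimension at most $(d+1)(h-k)+1$.

Since $d\ge2$, Lemma B.1 gives $\theta$ with $z_S(\theta)\notin\overline{X_S}$ for all large $S$. Take $\delta'>0$ smaller than all the corresponding sup-norm distances, and small enough that $F_\theta$ has opposite signs at the two points $(y_\nu,z_\nu(\theta)\pm\delta')$. Put the negative point in $A$ and the positive point in $B$. Then $|A|=|B|=r(h)=N$.

If a feasible score of width $h-k$ excluded a large set $S$, its positive set would have a boundary point between the two members of each pair in $S$. This would give a point of $X_S$ within $\delta'$ of $z_S(\theta)$, which is impossible. Hence $r(h-k)<(1-c\varepsilon/2)N$, completing the proof of Theorem 3.3. ∎

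## E Proofs for Nonpolynomial Gates

Let $\rho$ be tame and not piecewise polynomial. By Lemma 3.2(b), it suffices to work in the plane, with coordinates $(y,t)$. Here $\theta$ lists all parameters of a score $F_\theta$.

A zero $x$ of $F_\theta$ is *regular* if $\rho$ is analytic at every $g_i(x)$ and $\partial_tF_\theta(x)\ne0$. An *arc* is the graph of a continuous function of $y$ on an open interval, consisting of regular zeros. Arcs are analytic by the implicit function theorem.

The *rank* of an arc $\Gamma$ is $\dim\operatorname{span}\{\nabla_\theta F_\theta(x):x\in\Gamma\}$. Equivalently, it is the dimension spanned by the parameter derivatives of $F_\theta$ as functions on $\Gamma$. By analyticity, subarcs have the same rank. Let $\pi_h$ be the largest rank of an arc at width $h$, with $\pi_0=0$.

### E.1 A Jump at Every Width

**Lemma E.1.** For every $h\ge1$, we have $\pi_h>\pi_{h-1}$.

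*Proof.* Arcs exist at width one and $\partial F/\partial c_0=1$, so $\pi_1\ge1$. For $h\ge2$, take a bounded arc of rank $\pi_{h-1}$ at width $h-1$. Choose $b$ near which $\rho$ is analytic and not polynomial.

The functions $\rho(b+\omega y)$, for small $\omega$, span an infinite-dimensional space on the arc. Indeed, a finite-dimensional span would contain all their $\omega$-derivatives $\rho^{(j)}(b)y^j$, infinitely many of which are nonzero. So one of these functions lies outside the span of the existing parameter derivatives. Append it as a neuron with output weight zero. The arc is unchanged and its rank increases. ∎

**Lemma E.2.** For each $h\ge1$ there is $C_h$ with the following property. Let $F_{\theta^0}$ have width $h$ and an arc $\Gamma$ of rank $\pi_h$ meeting an open set $U$. For every $N$, there are $\theta$ arbitrarily near $\theta^0$ and $N$ pairs $a_\nu,b_\nu\in U$ such that:

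- $F_\theta(a_\nu)<0<F_\theta(b_\nu)$ for all $\nu$;
- any score of width $h-1$ that is nonpositive on all $a_\nu$ is positive on at most $C_h$ of the $b_\nu$.

*Proof.* The case $h=1$ is immediate, so let $h\ge2$. For a score $F_\psi$ of width $h-1$, let $\zeta_l(\psi,y)$ be the height of its $l$-th regular zero on the vertical line at $y$. By Section B.2, the number of indices $l$ is bounded. The domains of the functions $\zeta_l(\psi,\cdot)$ split into at most $C$ pieces in total, each a point or an open interval of continuity, where $C$ depends only on $\rho$ and $h$.

Choose $N$ points of $\Gamma\cap U$, with distinct abscissae $y_\nu$, so that any $\pi_h$ or fewer of their parameter gradients are independent. They can be chosen successively, because a proper subspace of the span contains the gradient only at a discrete subset of $\Gamma$. Continue them to simple zeros $(y_\nu,z_\nu(\theta))$ of $F_\theta$. Then $dz_S(\theta^0)$ has rank $\pi_h$ whenever $|S|=\pi_h$.

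For such $S$, let $X_S$ consist of the vectors $(\zeta_l(\psi,y_\nu))_{\nu\in S}$ for which $\zeta_l(\psi,\cdot)$ is continuous on an open interval containing these $y_\nu$. This is a finite union of images of definable maps. Differentiate $F_\psi(y_\nu,\zeta_l(\psi,y_\nu))=0$ on a $C^1$ cell. The rows of the Jacobian are multiples of restrictions of $\nabla_\psi F_\psi$ at points of a single arc. Therefore
$$\dim X_S\le\pi_{h-1}<\pi_h.$$

Apply Lemma B.1. As in Section D.3, take the pairs $(y_\nu,z_\nu(\theta)\pm\delta)$, labeled by the sign of $F_\theta$. Choose $\delta$ small enough that they lie in $U$, have opposite signs, and satisfy $\delta<\operatorname{dist}_\infty(z_S(\theta),X_S)$ for all $S$.

Suppose a feasible score of width $h-1$ excludes more than $C\pi_h$ of the $b_\nu$. Perturb it so that the relevant signs are strict and every neuron depends on $t$. It is then analytic off a finite set on each line $y=y_\nu$. By Sard's theorem, a small change of $c_0$ makes all its zeros on these lines regular.

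Each separated pair now has a regular zero between its members. By pigeonhole, $\pi_h$ of these zeros belong to one interval of continuity of one $\zeta_l$. This gives a point of some $X_S$ within $\delta$ of $z_S(\theta)$, a contradiction. Take $C_h=C\pi_h$. ∎

Theorem 3.5(b) follows with $A=\{a_\nu\}$ and $B=\{b_\nu\}$.

### E.2 Proof of Theorem 3.7

The gate limits rule out a polynomial $\rho$, so an analytic gated activation is not piecewise polynomial.

**Maximal rank is dense.** The vector field $D=(\partial_tF)\partial_y-(\partial_yF)\partial_t$ is nonzero and tangent along arcs. Hence an arc through $x$ has rank
$$\dim\operatorname{span}\{D^j\nabla_\theta F_\theta(x):j\ge0\}.$$
These vectors are analytic in $(\theta,x)$ everywhere and do not depend on $c_0$. Some $\pi_h\times\pi_h$ minor is nonzero somewhere, and therefore on a dense set. So any pair $(\theta,x)$ with $x$ a regular zero can be perturbed arbitrarily slightly, readjusting $c_0$, so that $x$ lies on an arc of rank $\pi_h$.

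**Induction.** After stage $h$, we maintain:

- collections $A_h$ and $B_1\subset\dots\subset B_h$, with $|A_h|=N_h$ and $|B_j|=N_j$;
- for each $j\le h$, a score $F_j$ of width $j$ that is negative on $A_h$ and positive on $B_j$;
- a regular zero $x_h$ of $F_h$ at which $F_1,\dots,F_{h-1}$ are negative.

Lemma E.2 gives stage one. To continue, let $\widetilde F$ be $F_h$ with an extra neuron of output weight zero. Lower $F_h$ by a constant small enough to keep it positive on $B_h$. Now $F_1,\dots,F_h$ are all negative on a neighborhood $U$ of $x_h$.

Perturb $\widetilde F$ to have an arc of rank $\pi_{h+1}$ meeting $U$. Apply Lemma E.2 to add $N_{h+1}-N_h$ pairs in $U$, and call the resulting score $F_{h+1}$. Sufficiently small perturbations keep its signs on the old samples and leave a regular zero $x_{h+1}\in U$.

For the final pair $(A_H,B_H)$, the score $F_h$ gives $r(h)\ge N_h$. A feasible score of width $h$ excludes at most $C_j$ of the samples added at stage $j>h$. Thus $r(h)\le N_h+\sum_{j\le H}C_j$. ∎

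## F Proof of the Characterization of ReLU Profiles

The *pattern* of $x$ is the set $\{i:g_i(x)>0\}$. Points with a given pattern form a convex set on which $F$ is affine. There are at most $\sum_{j\le d}\binom hj\le(2h)^d$ patterns.

If a simplex $\{\ell_1\le0,\dots,\ell_{d+1}\le0\}$ avoids $A$, then $1-\Lambda\sum_j(\ell_j)_+$ is feasible for large $\Lambda$. So width $d+1$ excludes all competing samples in such a simplex.

### F.1 The Growth Bound

First let $h'\ge2d+4$, and let $F$ attain $r(h)$. Cut $\mathbb R^d$ with respect to the hyperplanes $g_i=0$, using $\tau=2h/h'$. Some cell $\bigcap_j\{\ell_j\le0\}$ contains at least $r(h)/(K_d\tau^d)$ excluded samples.

All but at most $h'/2$ neurons are affine on that cell. Replace these by the sum $\ell$ of their affine contributions, which equals $(\ell+\kappa)_+-\kappa$ on the samples for large $\kappa$. Then subtract $\Lambda\sum_j(\ell_j)_+$. The new score agrees with $F$ on samples in the cell and is negative on all other samples. Its width is at most $h'/2+d+2\le h'$.

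For the remaining $h'$, it suffices to show $r(2d+4)\le Cr(d+1)$. The samples excluded by a feasible $F$ of width $2d+4$ lie in the intersection of $\{F\ge\eta\}$ with a cube, for some $\eta>0$. This set avoids $A$ and is a union of $O_d(1)$ polytopes with $O_d(1)$ vertices each. By Carathéodory's theorem, it is a union of $O_d(1)$ simplices. Thicken the most populated one to a full-dimensional simplex still avoiding $A$. This proves (a).

### F.2 Realizing a Profile

Put
$$\Phi(u)=\min_{d+1\le m\le H}\phi(m)(1+u/m^d).$$
This function is concave and strictly increasing. It satisfies $\phi(h)\le\Phi(h^d)\le2\phi(h)$, and $\Phi(\kappa u)\le\kappa\Phi(u)$ for $\kappa\ge1$. The weights $w_1=\Phi(1)$ and $w_n=\Phi(n)-\Phi(n-1)$, $n\ge2$, are positive and nonincreasing.

List $\{2,4,\dots,2H\}^d$ in order of largest coordinate. Form $B$ by giving the $n$-th point multiplicity $\lceil Lw_n\rceil$, where $L=1/w_{H^d}$. Let $A$ consist of the other integer points of $[2,2H]^d$.

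The segment between two distinct points of $B$ contains a point of $A$, namely the first lattice point after either endpoint. So a feasible score excludes at most one position per pattern, and
$$r(h)\le2L\Phi((2h)^d)\le2^{d+2}L\phi(h).$$

If $m=\lfloor h/(2d)\rfloor\ge1$, the score
$$\tfrac12-\sum_{j=1}^d\operatorname{dist}(x_j,\{2,4,\dots,2m\})$$
has width at most $2dm$, is feasible, and excludes the first $m^d$ positions. If $h<2d$, a small simplex excludes the first position. In both cases, $r(h)\ge(4d)^{-d}L\phi(h)$. This proves (b).

### F.3 The Last Total Jump

For $h\ge d+2$, part (a) gives $J_{\mathrm{ReLU},d}(h,1)<1$. For $h=1$, we have $r(0)=0$. For $2\le h\le d+1$, Lemma 3.2(b) lets us work in dimension $D=h-1$.

Let $B$ consist of $N>D$ points in general position in the unit ball. Let $A$ be a finite $\delta$-net of the shell $2D\le\|x\|\le2D+2$, where $\delta$ is below the inradius of every $D$-simplex spanned by $B$. A regular simplex circumscribed about the unit ball avoids $A$, so $r(D+1)=N$.

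Every score of width $D$ is nondecreasing along some unit vector $v$. If the linear parts of the $g_i$ are dependent, take $v$ in their common kernel. Otherwise, choose $v$ so that each $g_i$ varies along it with the sign of $c_i$, using either sign when $c_i=0$.

If a feasible score of width $D$ excluded more than $D2^D$ samples, then $D+1$ of them would share a pattern. The score would be positive on their simplex, and hence on its translate by $(2D+1)v$. That translate lies in the shell and contains a point of $A$, a contradiction. Thus $r(D)\le D2^D$, and letting $N\to\infty$ proves (c). ∎
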